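\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Random Penalties Lower the Condition Number Exponent of Over-Relaxed ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fran\c{c}a and Bento (2016) showed that optimally tuned over-relaxed ADMM has worst-case rate $1-2/(1+\sqrt{\kappa_f}\,\kappa_A)$, where $\kappa_f$ and $\kappa_A$ are the condition numbers of the objective and of the constraint matrix. The factor $\kappa_A$ is paid even when both terms of the objective are well conditioned and only the constraint is badly scaled. We ask how fast ADMM can be on such problems if its two scalar parameters are drawn at each iteration from a fixed distribution. For every $\kappa_f>1$, the best number of iterations per digit lies between two powers of $\kappa_A$ whose exponents are strictly between zero and one. No commutativity is assumed, and the objective need not be quadratic. For $\kappa_f=2$ the exponent drops from $1$ to below $0.12$, and to below $0.01$ on quadratics. On quadratics, as $\kappa_f\to1$, the optimal exponent is $\exp(-\pi^2/(2\log\kappa_f))$ up to a factor polynomial in $\log\kappa_f$. In particular, the logarithmic complexity of the commuting case is lost under arbitrarily small relative perturbations.
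\end{abstract}

\section{Introduction}

We study problems of the form
\begin{equation}\label{problem}
\text{minimize}\quad f(x)+g(z)\qquad\text{subject to}\quad Ax+Bz=c,
\end{equation}
with $x,z,c\in\R^p$. Write $S(m,L)$ for the $m$-strongly convex functions with $L$-Lipschitz gradient, where $0<m<L$. Unless we say otherwise, the following holds.

\begin{assumption}\label{assumption}
The matrices $A$ and $B$ are invertible, and both $f$ and $x\mapsto g(B^{-1}(c-Ax))$ belong to $S(m,L)$.
\end{assumption}

After $z$ is eliminated, such a problem has condition number at most $\kappa_f=L/m$. Multiplying the constraint by an invertible matrix changes neither the problem nor the assumption. It can, however, make the condition number $\kappa_A$ of $A$ arbitrarily large, and the Alternating Direction Method of Multipliers (ADMM) slows down in proportion.

Algorithm~\ref{ADMM} is over-relaxed ADMM with a relaxation $\alpha$ and a penalty $\rho$ that are sampled from a probability law $\nu$ on $(0,\infty)^2$ with $\E\alpha<\infty$. A point mass gives the usual method. The multiplier $y$ is unscaled, since $\rho$ varies.

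\begin{algorithm}
\caption{Over-relaxed ADMM with parameter law $\nu$}\label{ADMM}
\begin{algorithmic}[1]
\STATE Choose $z_0,y_0$ with $-B^Ty_0\in\partial g(z_0)$ (any iteration produces such a pair)
\FOR{$t=0,1,2,\dots$}
\STATE Draw $(\alpha,\rho)$ from $\nu$, independently of the past
\STATE $x_{t+1}=\argmin_x f(x)+y_t^TAx+\frac\rho2\|Ax+Bz_t-c\|^2$
\STATE $z_{t+1}=\argmin_z g(z)+y_t^TBz+\frac\rho2\|\alpha Ax_{t+1}-(1-\alpha)Bz_t+Bz-\alpha c\|^2$
\STATE $y_{t+1}=y_t+\rho\,(\alpha Ax_{t+1}-(1-\alpha)Bz_t+Bz_{t+1}-\alpha c)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By solving the semidefinite program of \cite{Nishihara}, the authors of \cite{FB} minimized the worst-case rate over single pairs $(\alpha,\rho)$. In their formula $\kappa_f$ and $\kappa_A$ enter only through the product $\kappa_f\kappa_A^2$. Does this remain so if we minimize over laws instead of pairs? Under Assumption~\ref{assumption} it does not: the power of $\kappa_A$ itself becomes a function of $\kappa_f$. Randomization always lowers this power, and never lowers it to zero.

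\section{Main Results}

The benchmark is the following result. Let $\hat m$ and $\hat L$ be the smallest eigenvalue of $m(AA^T)^{-1}$ and the largest eigenvalue of $L(AA^T)^{-1}$, and let $\rho_0=\rho(\hat m\hat L)^{-1/2}$.

\begin{theorem}[See \cite{FB}]\label{fixed}
Let $f\in S(m,L)$, let $g$ be closed, proper and convex, and let $A$ and $B$ be invertible. With constant $0<\alpha<2$ and $\rho>0$, Algorithm~\ref{ADMM} converges linearly with rate at most
\[
1-\frac{\alpha}{1+\max(\rho_0,\rho_0^{-1})\sqrt{\kappa_f}\,\kappa_A}.
\]
\end{theorem}

Tight bounds of the same order appear in \cite{GB}, and recent work \cite{BR} improves the constants by using the curvature of both terms. The linear rates for variable penalties in \cite{AST} require the penalties to converge. For quadratics with \emph{commuting} Hessians, the theory of alternating direction implicit (ADI) methods replaces $\kappa_A$ by $\log\kappa_A$ through a cycle of penalties \cite{PR,Wachspress}. This idea has been carried over to model problems in domain decomposition \cite{GG}. Without commutativity there are convergence results for long cycles \cite{Pearcy} and fast rates for special elliptic operators \cite{Widlund}. We know of no bound for Algorithm~\ref{ADMM} under Assumption~\ref{assumption} with a power of $\kappa_A$ below one.

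One can also reduce or remove $\kappa_A$ by changing the method. The options include a matrix penalty \cite{GB}, a learned preconditioner \cite{ZGU}, and different penalties in the two subproblems \cite{CXZ}. Here the iteration is left as it is, in the spirit of random step sizes for gradient descent \cite{Kalousek,AP}.

Let $\varphi_t=(z_t,y_t)$ and let $\varphi_*$ be the solution. The rate of a law on a problem is
\[
\tau=\sup_{\varphi_0}\,\limsup_{t\to\infty}\big(\E\|\varphi_t-\varphi_*\|^2\big)^{1/(2t)}.
\]
Fix $m$, $L$ and an interval whose endpoints have ratio $\kappa_A$. Let $\mathcal P$ be the family of problems, in any dimension, that satisfy Assumption~\ref{assumption} and have all singular values of $A$ in this interval. We study
\begin{equation}
\tau^*=\inf_\nu\,\sup_{\mathcal P}\,\tau,
\end{equation}
and the analogous quantity $\tau^*_{\rm quad}\le\tau^*$ for quadratic $f$ and $g$. In the proofs we abbreviate $k=\kappa_f$ and $K=\kappa_A$, and a scalar added to a matrix means a multiple of $I$.

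We first change variables. Put
\[
w=c-Bz,\qquad \hat f(v)=f(A^{-1}v),\qquad \hat g(w)=g(B^{-1}(c-w)),\qquad M=m(AA^T)^{-1},
\]
and let $\Phi=\hat f+\hat g-\min(\hat f+\hat g)$. With $u=w_t-Ax_{t+1}$, one iteration $(w,y)\mapsto(w^+,y^+)$ reads
\begin{equation}\label{step}
\nabla\hat f(w-u)+y=\rho u,\qquad y^++\rho w^+=y+\rho w-\alpha\rho u,\qquad y^+\in\partial\hat g(w^+).
\end{equation}
The spectrum of $M$ lies in a prescribed interval of ratio $K^2$. We may place this interval where we like by multiplying $f,g,y,\rho$ by a common constant.

Call a symmetric matrix $H$ \emph{admissible} if $M\preceq H\preceq kM$. Every difference of gradients of $\hat f$, or of $\hat g$, is an admissible matrix times the difference of the arguments. Indeed, for $h\in S(m,L)$ the vector $\nabla h(x)-\nabla h(x')-\frac{L+m}2(x-x')$ has norm at most $\frac{L-m}2\|x-x'\|$. It is therefore the image of $x-x'$ under a reflection multiplied by at most $\frac{L-m}2$, and the claim follows on changing variables. Since $y=\nabla\hat g(w)$, \eqref{step} gives
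\begin{equation}\label{update}
w^+=w-\alpha\rho\,(\rho+G)^{-1}(\rho+F)^{-1}\nabla\Phi(w)
\end{equation}
with admissible $F$ and $G$, which may depend on $w$, $\alpha$ and $\rho$. For quadratics they are the constant Hessians of $\hat f$ and $\hat g$. Conversely, any $M$ with spectrum in the prescribed interval and any constant admissible $F,G$ come from a problem in $\mathcal P$: take $A=-B=\sqrt m\,M^{-1/2}$, $c=0$, $f(x)=\frac12x^TAFAx$ and $g(z)=\frac12z^TAGAz$.

Our first statement shows that a gain needs both the randomness and some restriction on $g$, even if $\alpha>2$ is allowed.

\begin{proposition}\label{nogain}
(a) If $\nu$ is a point mass, then $\sup_{\mathcal P}\tau\ge1-8/\kappa_A$. (b) If $\mathcal P$ is enlarged to allow every closed proper convex $g$, then $\sup\tau\ge1-6/\kappa_A$ for every law.
\end{proposition}

\begin{proof}
Let the spectral interval be $[1,K^2]$, and suppose $\sup\tau\le1-\eta$ with $\eta>0$.

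(a) For the scalar problem $F=G=M=\lambda$, \eqref{update} multiplies $w$ by $1-\frac\alpha2\sech^2(\frac12\log\frac\lambda\rho)$. The subtracted term must lie in $[\eta,2]$. As $\lambda$ ranges over $[1,K^2]$, it varies by a factor of at least $\cosh^2(\frac12\log K)\ge K/4$. Hence $\eta\le8/K$.

(b) Let $\lambda_1=1$, $\lambda_2=K^2$, $a_i=\E\frac{\alpha\lambda_i}{\rho+\lambda_i}$ and $b_i=\E\frac{\alpha\rho}{\rho+\lambda_i}$. Take $\hat f(v)=\lambda_iv^2/2$. The mean state is multiplied by $1-a_i$ if $\hat g=0$, and by $1-b_i$ if $\hat g$ is the indicator of $\{0\}$. Thus $a_i,b_i\in[\eta,2]$. Next let $\hat f$ have Hessian $M=\diag(1,K^2)$, and let $\hat g$ be the indicator of the line through $(1,1)$. In the coordinates of $w$ along $(1,1)$ and of $y$ along $(1,-1)$, \eqref{step} multiplies the mean state by $I-N$, where
\[
N=\frac12\begin{bmatrix}a_1+a_2&a_1-a_2/K^2\\ b_1-K^2b_2&b_1+b_2\end{bmatrix}.
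\]
Convergence forces $\det(I-N)\le1$, so $\det N\le\tr N\le4$. If $\eta>2/K^2$, then $\det N\ge\frac14K^2(\eta-2/K^2)^2$. In either case $\eta\le4/K+2/K^2\le6/K$.
\end{proof}

The next theorem gives explicit exponents. Define
\begin{equation}\label{exponents}
s_0=\frac1{\log\kappa_f}\,\log\frac{2+(\sqrt{\kappa_f}-1)^2}{2+(1-1/\sqrt{\kappa_f})^2},
\qquad
s_1=6\exp\Big(-\frac{\pi^2}{2\log\kappa_f}\Big).
\end{equation}

\begin{theorem}\label{power}
Normalize the spectral interval of $M$ to $[\kappa_A^{-2},1]$, and let $s_0<s<1$. There are $\alpha\in(0,1]$, $R$ and $C$, depending only on $\kappa_f$ and $s$, such that if $\rho$ has density $s\rho^{s-1}/R^s$ on $(0,R]$, then
\begin{equation}\label{powerbound}
\E\,\Phi(w_t)\le\big(1-\kappa_A^{-2s}/C\big)^t\,\Phi(w_0)
\end{equation}
on every problem in $\mathcal P$. On quadratic problems the same holds whenever $s_1<s<1$.
\end{theorem}

\begin{proof}
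Fix $w$ and put $\gamma=\nabla\Phi(w)$, $a_\rho=(\rho+F)^{-1}\gamma$, $b_\rho=(\rho+G)^{-1}\gamma$ and $\mathcal E=\gamma^TM^{s-1}\gamma$. The curvature of $\Phi$ is at most $2kM\preceq2kG$, and $G(\rho+G)^{-2}\preceq1/(4\rho)$. So \eqref{update} gives
\begin{equation}\label{descent}
\Phi(w^+)\le\Phi(w)-\alpha\rho\,a_\rho^Tb_\rho+\tfrac14k\alpha^2\rho\|a_\rho\|^2 .
\end{equation}
We claim that, with $c_1,C_1>0$ depending only on $k$ and $s$,
\begin{equation}\label{claim}
\int_0^\infty\rho^s\|a_\rho\|^2\,d\rho\le C_1\mathcal E,\qquad
\int_0^\infty\rho^s\,a_\rho^Tb_\rho\,d\rho\ge c_1\mathcal E .
\end{equation}
Assume this for now. Since $|a_\rho^Tb_\rho|\le\|\gamma\|^2/\rho^2\le\mathcal E/\rho^2$, we can choose $R$ so that $\rho>R$ contributes at most $c_1\mathcal E/2$ to the second integral. Take $\alpha=\min(1,c_1/(kC_1))$. Averaging \eqref{descent} then shows that $\Phi$ decreases in expectation by at least $sR^{-s}\alpha c_1\mathcal E/4$. Strong convexity gives $\mathcal E\ge K^{-2s}\gamma^TM^{-1}\gamma\ge4K^{-2s}\Phi(w)$, and \eqref{powerbound} follows.

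\emph{Proof of \eqref{claim} for $s>s_0$.} Let $R_+=(\rho+M)^{-1}$, $R_-=(\rho+kM)^{-1}$, $\bar R=\frac12(R_++R_-)$ and
\[
D=\tfrac12(R_+-R_-)=\tfrac12(k-1)MR_+R_-,\qquad\text{so that}\qquad \|D\|\le\frac1{2\rho}\,\frac{\sqrt k-1}{\sqrt k+1}.
\]
Both $(\rho+F)^{-1}$ and $(\rho+G)^{-1}$ lie between $\bar R-D$ and $\bar R+D$, so each has the form $\bar R+D^{1/2}OD^{1/2}$ with $\|O\|\le1$. Hence $a_\rho=\bar R\gamma+e_1$ and $b_\rho=\bar R\gamma+e_2$, with $\|e_i\|^2\le\|D\|\,\gamma^TD\gamma$. We use the standard integral
\begin{equation}\label{integral}
\int_0^\infty\frac{\rho^q\,d\rho}{(\rho+\lambda)(\rho+k\lambda)}=\lambda^{q-1}\,\frac{\pi}{\sin\pi q}\,\frac{k^q-1}{k-1},\qquad 0<|q|<1,
\end{equation}
with $q=s$ and $q=s-1$. As $R_+R_-\preceq\bar R^2\preceq kR_+R_-$, it gives the first half of \eqref{claim} for every $s\in(0,1)$. Expanding $\|\bar R\gamma+e_1+e_2\|^2\ge0$ gives
\[
2a_\rho^Tb_\rho\ge\|\bar R\gamma\|^2-\|e_1\|^2-\|e_2\|^2\ge\gamma^TR_+R_-\Big(1-\frac{(\sqrt k-1)^2}{2\rho}M\Big)\gamma .
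\]
By \eqref{integral}, the second half of \eqref{claim} holds with
\[
c_1=\frac{\pi}{2(k-1)\sin\pi s}\Big(k^s-1-\tfrac12(\sqrt k-1)^2(1-k^{s-1})\Big),
\]
which is positive exactly when $s>s_0$.

\emph{Proof of \eqref{claim} for quadratics and $s>s_1$.} Now $F$ and $G$ do not depend on $\rho$. For $P\succ0$ let $V(P)\in L^2(\R;\R^p)$ be the function $r\mapsto\rho^{(1+s)/2}(\rho+P)^{-1}\gamma$, where $\rho=e^r$. The second integral in \eqref{claim} is $\langle V(F),V(G)\rangle$. With $\zeta=P^{(s-1)/2}\gamma$ we have
\[
\|V(P)\|^2=\frac{\pi s}{\sin\pi s}\|\zeta\|^2\ge\|\zeta\|^2 .
\]
By operator monotonicity of $P\mapsto P^{1-s}$, both $\|V(F)\|^2$ and $\|V(G)\|^2$ are at least $\mathcal E/k$. It therefore suffices to bound the angle between $V(F)$ and $V(G)$ by a constant below $\pi/2$.

Join $F$ to $G$ by $P=F^{1/2}(F^{-1/2}GF^{-1/2})^hF^{1/2}$, $0\le h\le1$. Along this path $\dot P=P^{1/2}HP^{1/2}$ with $\|H\|\le\log k$, and
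\[
\dot V(r)=-\psi_1(r-\log P)\,H\,\psi_s(r-\log P)\,\zeta,\qquad\text{where}\quad\psi_q(r)=\frac{e^{qr/2}}{1+e^r}.
\]
Since $\int\psi_1^2=1$, the function $r\mapsto\psi_1(r-\log P)v$ has $L^2$ norm $\|v\|$ for every complex vector $v$. Fourier inversion gives
\[
\psi_s(r-\log P)=\frac12\int_\R\frac{e^{i\omega r}P^{-i\omega}}{\sin\pi(s/2-i\omega)}\,d\omega ,
\]
and $P^{-i\omega}$ is unitary. Minkowski's inequality now yields
\[
\|\dot V\|\le\frac{\|H\|\,\|\zeta\|}{\pi}\int_0^\infty\frac{dv}{\sqrt{\sin^2(\pi s/2)+\sinh^2v}} .
\]
The last integral is at most $\int_0^1(s^2+v^2)^{-1/2}dv+\int_1^\infty dv/\sinh v\le\log\frac{(1+\sqrt2)\coth(1/2)}s\le\log\frac6s$. The angle is at most $\int_0^1\|\dot V\|/\|V\|\,dh\le\pi^{-1}\log k\,\log(6/s)$, which is below $\pi/2$ when $s>s_1$.
\end{proof}

For large $\kappa_f$ both $2s_0$ and $2s_1$ exceed one. A law centered in the middle of the spectrum, with two heavy tails, improves on Theorem~\ref{fixed} for all $\kappa_f$.

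\begin{theorem}\label{tent}
Normalize the spectral interval of $M$ to $[\kappa_A^{-1},\kappa_A]$. For every $\kappa_f$ there are $\delta,\alpha\in(0,\frac12]$ and $C$, depending only on $\kappa_f$, with the following property. Let $\rho=e^j$, where $j\in\mathbb Z$ is drawn with probability proportional to
\[
\nu_0=1,\qquad\nu_j=\delta e^{-(1-\delta)|j|}\quad(j\ne0).
\]
Then on every problem in $\mathcal P$
\begin{equation}\label{tentbound}
\E\,\Phi(w_t)\le C\kappa_A^2\big(1-\kappa_A^{-(1-\delta)}/C\big)^t\,\Phi(w_0).
\end{equation}
\end{theorem}

\begin{proof}
Put $s=1-\delta\ge\frac12$. Until the parameters are fixed at the end, $C$ denotes constants that depend on $k$ alone. We identify a function of $\omega\in\R$ with the matrix obtained by substituting $\omega=\log M$. Let
\[
\sigma_j=\sech\frac{\omega-j}2,\qquad T_j=\min(1,e^{|j|-|\omega|}),\qquad\Lambda=\sum_j\nu_j\sigma_j^2 .
\]
We have $e^{-|\omega-j|}\le\sigma_j^2\le4e^{-|\omega-j|}$. Suppose $\omega\ge0$. Up to absolute factors, the terms of $\Lambda$ with $j\le0$ sum to $e^{-\omega}$, those with $1\le j\le\omega$ sum to $e^{-\omega}(e^{\delta\lfloor\omega\rfloor}-1)$, and the rest sum to at most $\delta e^{-s\omega}$. As $\Lambda$ is even,
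\begin{equation}\label{Lambda}
e^{-s|\omega|}/C\le\Lambda\le Ce^{-s|\omega|}.
\end{equation}

\emph{Step 1: a strongly monotone residual.} We describe the state by $\xi=\sigma_0(w+\nabla\hat g(w))$, which is a bijective function of $w\in\R^p$. Let $u_\rho$ be the solution $u$ of the first equation of \eqref{step}, and put $N(\xi)=\sigma_0^{-1}u_1$. The only zero of $N$ is the solution $\xi_*$. Since $4\sigma_0^{-2}=M+2+M^{-1}$, every admissible $H$ satisfies
\begin{equation}\label{equiv}
4k^{-1}\sigma_0^{-2}\preceq H+2+H^{-1}\preceq4k\,\sigma_0^{-2}.
\end{equation}
Let $\Delta$ denote the difference between two states, and let $d=\sigma_0^{-1}\Delta\xi$. For some admissible $F,G$ we have $d=(1+G)\Delta w$ and
\[
\Delta u_1=(1+F)^{-1}(F+G)(1+G)^{-1}d=\tfrac12(I-R_FR_G)d,\qquad R_H=(1-H)(1+H)^{-1}.
\]
As $\|R_F\|\le1$, \eqref{equiv} gives
\[
\Delta\xi^T\Delta N\ge\tfrac14\big(\|d\|^2-\|R_Gd\|^2\big)=d^T(G+2+G^{-1})^{-1}d\ge\|\Delta\xi\|^2/(4k).
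\]
It also gives $\|\sigma_0^{-1}(1+H)^{-1}H^{1/2}\|\le\sqrt k/2$. Together with $\|F^{-1/2}(F+G)G^{-1/2}\|\le2\sqrt k$, this shows that $N$ is $C$-Lipschitz. Finally, by \eqref{equiv}, $\|\Delta\xi\|^2$ is within a factor $C$ of $\Delta w^TG\Delta w$. So $\|\xi-\xi_*\|^2$ is within a factor $C$ of $\Phi(w)$.

\emph{Step 2: one iteration.} Let $\rho=e^j$ and $n=N(\xi)$. Subtracting the equations for $u_\rho$ and $u_1$ gives $u_\rho=(\rho+F)^{-1}(1+F)u_1$ with $F$ admissible. By \eqref{step}, for an admissible $G$,
\[
\xi^+-\xi=-\alpha\,\sigma_0S_GS_F\sigma_0\,n,\qquad S_H=\sqrt\rho\,(1+H)(\rho+H)^{-1}.
\]
Here $S_M=\sigma_j\sigma_0^{-1}$ and $S_H-S_M=\sqrt\rho\,(\rho-1)\big[(\rho+M)^{-1}-(\rho+H)^{-1}\big]$. The bracket lies between $0$ and $(k-1)\sigma_j^2/(4\rho)$. Consequently
\[
\sigma_0S_GS_F\sigma_0=(I+b_jO_G)\,\sigma_j^2\,(I+O_Fb_j),\qquad b_j=\tfrac12\sinh(|j|/2)\,\sigma_0\sigma_j,
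\]
with $\|O_F\|,\|O_G\|\le k-1$. Now $b_j\le e^{(|j|-|\omega|-|\omega-j|)/2}\le T_j$ and $\sigma_j^2\le4T_j$. Hence
\begin{equation}\label{kick}
\xi^+-\xi=-\alpha(\sigma_j^2+T_jO_jT_j)n=-\alpha T_j^{1/2}O_j'T_j^{1/2}n,\qquad\|O_j\|,\|O_j'\|\le C,\quad O_0=0.
\end{equation}

\emph{Step 3: distances to partial solutions.} For integers $i\ge0$ let $\Pi_i$ be the spectral projector on $|\omega|\le i$, and let $\Pi_i^\perp=I-\Pi_i$ and $\Pi_{-1}=0$. By Step 1 there is a unique $e_i$ in the range of $\Pi_i$ with $\Pi_iN(\xi-e_i)=0$, and
\begin{equation}\label{partial}
e_i^Tn\ge\|e_i\|^2/(4k),\qquad\|\Pi_in\|\le C\|e_i\|.
\end{equation}
Two zeros of $\Pi_iN$ satisfy $\|\Delta\xi\|^2/(4k)\le\Delta N^T\Pi_i^\perp\Delta\xi$, and so $\|\Delta\xi\|\le C\|\Pi_i^\perp\Delta\xi\|$. Applying this to $\xi-e_i$ and $\xi^+-e_i^+$ gives
\begin{equation}\label{move}
e_i^+-e_i=\Pi_i(\xi^+-\xi)+\zeta_i,\qquad\zeta_i=\Pi_i\zeta_i,\quad\|\zeta_i\|\le C\|\Pi_i^\perp(\xi^+-\xi)\|.
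\end{equation}
Put $V_i=e_i^T\Lambda^{-1}e_i$, $n_l=\|(\Pi_l-\Pi_{l-1})n\|$ and $q_j=\|T_j^{1/2}n\|$. From \eqref{Lambda} we get $\|\Lambda^{-1}\Pi_i\|\le Ce^{si}$ and
\begin{align}
\|\Lambda^{-1}\Pi_iT_j\|+e^{si}\|\Pi_i^\perp T_j\|&\le Ce^{s\min(i,|j|)},\label{est1}\\
e^{si}\sum_j\nu_j\|\Pi_i^\perp\sigma_j^2n\|&\le C\sum_{l>i}e^{-s(l-i)}n_l.\label{est2}
\end{align}
For \eqref{est2}, split $n$ over the shells $l-1<|\omega|\le l$. On such a shell $\sigma_j^2(\omega)\le e\,(\sigma_j^2(l)+\sigma_j^2(-l))$, and summing over $j$ gives $2e\Lambda(l)$.

We expand $V_i^+-V_i$ using \eqref{kick} and \eqref{move}, and sum with the weights $\nu_j$, whose total is $W\le3$. The terms $-\alpha\Pi_i\sigma_j^2n$ contribute exactly $-2\alpha e_i^Tn$ to the linear part. The rest of the linear part is bounded by \eqref{est1} and \eqref{est2}, and the terms containing $O_j$ carry a factor $\delta$ because $O_0=0$. The quadratic part is bounded by \eqref{est1} and the second form of \eqref{kick}. The result is
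\begin{multline}\label{drift}
W\,\E[V_i^+-V_i]\le-\frac{\alpha}{2k}\|e_i\|^2+C\alpha\|e_i\|\Big(\sum_{l>i}e^{-s(l-i)}n_l+\delta\sum_{j\ge0}e^{-s(j-i)_+}q_j\Big)\\
+C\alpha^2\sum_{j\ge0}e^{-s(j-i)_+}q_j^2 .
\end{multline}

\emph{Step 4: summation.} Let $0<\beta\le\frac18$, and give sequences the norm $|a|^2=\sum_{i\ge0}e^{-2\beta i}a_i^2$. Put
\[
V=\sum_{i\ge0}e^{-2\beta i}V_i,\qquad D^2=\sum_{i\ge0}e^{-2\beta i}\|e_i\|^2 .
\]
For $j\ge0$ we have $T_j\preceq e\sum_{l\ge j}e^{-(l-j)}\Pi_l$, so \eqref{partial} gives $|(q_j)|\le CD$. It also gives
\[
|(n_l)|^2=(1-e^{-2\beta})\sum_{i\ge0}e^{-2\beta i}\|\Pi_in\|^2\le C\beta D^2 .
\]
For $h\in\mathbb Z$ the shift $(a_i)\mapsto(a_{i+h})$, padded with zeros, has norm at most $e^{\beta h}$. As sequences in $i$, the two sums inside the parentheses of \eqref{drift} therefore have norms at most $C\sqrt\beta\,D$ and $CD/\beta$. Likewise, the last sum in \eqref{drift} has weighted total at most $CD^2/\beta$. By the Cauchy--Schwarz inequality,
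\[
W\,\E[V^+-V]\le-\alpha\Big(\frac1{2k}-C\sqrt\beta-C\,\frac{\delta+\alpha}\beta\Big)D^2 .
\]
Choose first $\beta$, and then $\delta$ and $\alpha$, so that the parenthesis is at least $1/(4k)$. These choices depend only on $k$. By \eqref{Lambda} we have $V\le CK^sD^2$, so $\E V^+\le(1-K^{-s}/C)V$.

It remains to compare $V$ with $\Phi$. For all $i$ we have $\|e_i\|\le4k\|n\|\le C\|\xi-\xi_*\|$, and $e_i=\xi-\xi_*$ for $i\ge\log K$. Hence $K^{-2\beta}\Phi/C\le V\le CK^s\Phi$, which proves \eqref{tentbound}.
\end{proof}

We turn to the lower bound. It rests on the fact that a triangular matrix with unit diagonal can be nearly orthogonal and still turn a vector by more than a right angle. The logarithm behind this is that of triangular truncation, familiar from the counterexample to Kato's square root problem \cite{McIntosh}. The eigenvalue argument in the next proof adapts that of \cite{Kahan}.

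\begin{lemma}\label{triangular}
There is an absolute constant $C$ such that, for all small $\varepsilon>0$, there are $n\le C\log(1/\varepsilon)\,e^{\pi^2/(2\varepsilon)}$ and a real lower triangular $n\times n$ matrix $X$ with unit diagonal and with the following properties. First, $\|X\|,\|X^{-1}\|\le e^{\varepsilon/2}$. Second, $\Gamma(X^{-1}+X^T)$ has an eigenvalue with negative real part whenever $\|\Gamma-I\|\le\varepsilon^2$.
\end{lemma}

\begin{proof}
On the unit disc let $\phi(\zeta)=\exp(\frac{2\varepsilon}\pi\arctan\zeta)$. This function has real Taylor coefficients, $\phi(0)=1$ and $|\phi|^{\pm1}\le e^{\varepsilon/2}$. Let $X$ be the compression of multiplication by $\phi$, on the Hardy space $H^2$, to polynomials of degree below $n$. Then $X$ is a lower triangular Toeplitz matrix, and $X^{-1}$ is the corresponding matrix for $1/\phi$. This gives the first property.

Define $r\in(0,1)$ and $n$ by
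\[
\frac\varepsilon\pi\log\frac{1+r}{1-r}=\frac\pi2+30\varepsilon,\qquad n=\Big\lceil\frac{\log(1/\varepsilon)}{1-r}\Big\rceil .
\]
Then $n$ obeys the stated bound, $r^n\le\varepsilon$, and $\lceil\log_2n\rceil\le8/\varepsilon$ for small $\varepsilon$. The normalized reproducing kernel $v_\infty$ at the point $ir$ satisfies $\re\langle\phi v_\infty,v_\infty\rangle=\re\phi(ir)=-\sin30\varepsilon$. Its truncation $v$ to $n$ terms has $\|v\|\le1$ and $\|v-v_\infty\|=r^n$. So $\re v^*Xv\le-\sin30\varepsilon+3\varepsilon$.

Let $Y=\frac12\Gamma(X^{-1}+X^T)$. By the singular value decomposition of $X$, the singular values of $\frac12(X^{-1}+X^T)$ lie in $[1,\cosh\frac\varepsilon2]$, and $\frac12\|X^{-1}-X^T\|\le\sinh\frac\varepsilon2$. For small $\varepsilon$ it follows that $\|Y-X^T\|\le\varepsilon$ and
\begin{equation}\label{Y}
\re v^*Yv<-25\varepsilon,\qquad\|Y-(Y^*)^{-1}\|\le3\varepsilon^2 .
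\end{equation}
In a Schur basis $Y=D+U$, with $D$ diagonal and $U$ strictly upper triangular. There $(Y^*)^{-1}$ is lower triangular, so $U$ is the strictly upper part of $Y-(Y^*)^{-1}$. By repeated bisection, the strictly upper part of a matrix is a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices with disjoint rows and disjoint columns. Hence $\|U\|\le24\varepsilon$. If every eigenvalue of $Y$ had nonnegative real part, we would get $\re v^*Yv\ge-24\varepsilon$, contrary to \eqref{Y}.
\end{proof}

\begin{theorem}\label{lower}
There is $\varepsilon_0>0$ with the following property. Let $\varepsilon=\log\kappa_f\le\varepsilon_0$ and
\[
\theta=\varepsilon^3e^{-\pi^2/(2\varepsilon)} .
\]
Suppose that a law has $\tau\le1-\eta$ on all one-dimensional quadratic problems in $\mathcal P$, where $\eta>2\kappa_A^{-\theta}$. Then it has $\tau>1$ on some quadratic problem in $\mathcal P$. In particular, $\tau^*_{\rm quad}\ge1-2\kappa_A^{-\theta}$.
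\end{theorem}

\begin{proof}
Let the spectral interval be $[1,K^2]$, and put $\Lambda(\lambda)=\E[\alpha\rho\lambda/(\rho+\lambda)^2]$. For $F=G=M=\lambda$, the mean of $w$ is multiplied by $1-2\Lambda(\lambda)$ in each iteration. So $\eta/2\le\Lambda\le1$ on $[1,K^2]$.

Take $n$ and $X$ from Lemma~\ref{triangular}. Consider the points $\lambda=\varepsilon^{-6i}$ with $1\le i\le\log K/(3\log(1/\varepsilon))$. Cover $[\log(\eta/2),0]$ by at most $1+3\varepsilon^{-2}\log(2/\eta)$ intervals of length $\varepsilon^2/3$. If each interval contained $\log\Lambda(\lambda)$ for fewer than $n$ of the points, then for small $\varepsilon$
\[
\log K\le12\,n\,\varepsilon^{-2}\log(1/\varepsilon)\log(2/\eta)\le\theta^{-1}\log(2/\eta),
\]
contrary to the hypothesis. So there are $n$ points $\lambda_1<\dots<\lambda_n$ whose values $\Lambda(\lambda_i)$ lie in $[(1-\varepsilon^2/3)\bar\Lambda,\bar\Lambda]$ for some $\bar\Lambda>0$. Define
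\[
F=\diag(\lambda_1,\dots,\lambda_n),\qquad G=F^{1/2}X^TXF^{1/2},\qquad M=F^{1/2}\min(1,X^TX)F^{1/2},
\]
where the minimum acts on eigenvalues. The spectrum of $X^TX$ lies in $[1/k,k]$, so $F$ and $G$ are admissible. Also $I\preceq F/k\preceq M\preceq F\preceq K^2I$. These matrices therefore come from a quadratic problem in $\mathcal P$. By \eqref{update} and independence,
\[
\E w_{t+1}=\big(I-Q(F+G)\big)\E w_t,\qquad Q=\E\big[\alpha\rho(\rho+G)^{-1}(\rho+F)^{-1}\big].
\]

Let $Z=F^{-1/2}XF^{1/2}$. The entries on the $h$th subdiagonal of $Z$ and of $Z^{-1}$ are at most $\sqrt k\,\varepsilon^{3h}$ in absolute value, so $\|Z^{\pm1}-I\|\le2\varepsilon^3$. Since $FZ=Z^{-T}G$,
\[
(\rho+F)Z(\rho+G)^{-1}=I+E_\rho,\qquad E_\rho=(Z-I)\rho(\rho+G)^{-1}+(Z^{-T}-I)G(\rho+G)^{-1},
\]
and $\|E_\rho\|\le4\varepsilon^3$ for every $\rho$. With $\Theta_\rho=(\rho F)^{1/2}(\rho+F)^{-1}$, this gives
\[
\Gamma:=\bar\Lambda^{-1}XF^{1/2}QF^{1/2}=\bar\Lambda^{-1}\,\E\big[\alpha\,\Theta_\rho(I+E_\rho)\Theta_\rho\big].
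\]
Now $\E[\alpha\Theta_\rho^2]=\diag(\Lambda(\lambda_i))$, so the Cauchy--Schwarz inequality yields $\|\Gamma-I\|\le\varepsilon^2/3+4\varepsilon^3\le\varepsilon^2$. Conjugation by $XF^{1/2}$ turns $Q(F+G)$ into $\bar\Lambda\,\Gamma(X^{-1}+X^T)$. By Lemma~\ref{triangular}, this matrix has an eigenvalue with negative real part. Hence $I-Q(F+G)$ has spectral radius above one, and $\tau>1$ by Jensen's inequality.
\end{proof}

For example, take $\alpha=1$ and let $\rho$ be uniform on the powers of two in $[1,\kappa_A^2]$, a geometric set of ADI parameters. On scalar problems $1-\tau$ is at least of order $1/\log\kappa_A$. So for any $\kappa_f>1$ and large $\kappa_A$, this law diverges in mean on some problem in $\mathcal P$. A deterministic pass through the same $J$ penalties, with relaxation $\alpha$, has the matrix $I-\alpha JQ(F+G)+O(\alpha^2)$. On the same problem it diverges for all small $\alpha$.

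\begin{corollary}\label{summary}
For every $\kappa_f>1$ there are $0<\theta_1\le\theta_2<1$ and $C$ such that, for all $\kappa_A\ge1$,
\[
\kappa_A^{-\theta_2}/C\le1-\tau^*\le1-\tau^*_{\rm quad}\le2\kappa_A^{-\theta_1}.
\]
If $\varepsilon=\log\kappa_f$ is small, every limit point $\theta$ of $-\log(1-\tau^*_{\rm quad})/\log\kappa_A$ as $\kappa_A\to\infty$ satisfies
\begin{equation}\label{sharp}
\varepsilon^3\,e^{-\pi^2/(2\varepsilon)}\le\theta\le12\,e^{-\pi^2/(2\varepsilon)}.
\end{equation}
\end{corollary}

\begin{proof}
On a given problem $\|\varphi_t-\varphi_*\|^2$ is at most a constant times $\Phi(w_t)$, so Theorems~\ref{power} and~\ref{tent} bound $\tau$. The first claim follows from Theorems~\ref{tent} and~\ref{lower}, because $\mathcal P$ grows with $L$. The second follows from Theorem~\ref{lower} and from Theorem~\ref{power} with $s\downarrow s_1$.
\end{proof}

\section{Numerical Values}

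The table evaluates the formulas \eqref{exponents}, rounded upwards; it does not report simulations. An entry $\theta$ means that $O(\kappa_A^\theta)$ iterations per digit suffice, with a constant that does not depend on $\kappa_A$ or on the dimension.

\begin{center}
\begin{tabular}{l|cccc}
$\kappa_f$ & $1.5$ & $2$ & $4$ & $9$\\ \hline
Constant parameters & $1$ & $1$ & $1$ & $1$\\
Random penalty, all of $\mathcal P$ & $0.041$ & $0.12$ & $0.42$ & $0.82$\\
Random penalty, quadratics & $6.3\cdot10^{-5}$ & $0.0098$ & $0.35$ & $0.82$
\end{tabular}
\end{center}

By Proposition~\ref{nogain}, the first row cannot be improved. We have not optimized the constants in any of the proofs. In particular, the numbers $\delta$ in Theorem~\ref{tent} and $\varepsilon_0$ in Theorem~\ref{lower} are very small, so those two results describe asymptotic behavior only.

\section{Conclusion}

When both terms of the objective are well conditioned, drawing the penalty of over-relaxed ADMM at random gives a worst-case rate that is polynomially better in $\kappa_A$ than that of every constant choice of parameters. The distribution uses only spectral bounds and never looks at the iterates. For arbitrary convex $g$, in contrast, the order of $\kappa_A$ found in \cite{FB} is optimal among all distributions. On quadratics the best exponent is positive for every $\kappa_f>1$, although it vanishes faster than any power of $\kappa_f-1$, and the constant $\pi^2/2$ in \eqref{sharp} is exact.

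Two questions remain open. For general problems in $\mathcal P$ our bounds on the exponent do not match: the upper bound $2s_0$ behaves like $\varepsilon^2/4$ as $\varepsilon\to0$, while the lower bound is that of \eqref{sharp}. Also, Theorem~\ref{lower} concerns the mean error under independent, identically distributed parameters. It does not exclude a polylogarithmic dependence on $\kappa_A$ for almost sure rates or for more elaborate schedules.

\end{document}
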